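\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathcal{H}^2}

\begin{document}

\title{A Riccati BSDE for the Least $\alpha$ in Linear-Quadratic Games with Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the least $\alpha$ for which an open-loop game with controlled diffusion is an $\alpha$-potential game. The states are scalar and linear, the players interact bilinearly on a network, the controls range over a ball of $\HH$, and the coefficients are shared by the players and adapted to a common noise. On symmetric networks, we bound the least $\alpha$ by the solvability threshold of one scalar Riccati backward stochastic differential equation (BSDE). The bound is an equality, at every population size, for two equal populations interacting through their means. It is also an equality on regular networks when only the private volatility is controlled. In the mean-field case of the latter model, with nonzero constant coefficients, the least $\alpha$ is an explicit multiple of $\sqrt{N-1}/N$, while the standard potential function has an error of order one. We also apply the results to a large-population game whose volatility depends on the average state.
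\end{abstract}

\tableofcontents

\section{Introduction}

In a potential game, a single function records the change of every player's cost under her own deviations, so that an equilibrium can be found by one minimization \cite{MS}. Few dynamic games have such a function, and one is led to measure how far a given game is from having one.

\paragraph{$\alpha$-potential games.}
A game is an $\alpha$-potential game if some function records these changes up to an error $\alpha$. A minimizer of that function is then an $\alpha$-Nash equilibrium. The notion was introduced for Markov games in \cite{GLMSW} and for general dynamic games in \cite{GLZ1}; its static counterpart is the near-potential game of \cite{COP}. We write $\alpha^*$ for the least possible error. For finite Markov games, $\alpha^*$ is the value of a semi-infinite linear program \cite{GLMSW}. In continuous time, \cite{GLZ1} points out the difficulty of computing $\alpha^*$ and works with upper bounds.

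\paragraph{Estimates of $\alpha$.}
The bound of \cite{GLZ1} concerns a potential function defined by a line integral. It adds up the asymmetries of the mixed second derivatives over a player's opponents. Guo, Li and Zhang \cite{GLZ2} estimate these asymmetries by adjoint BSDEs, in order to cover controlled diffusion, random coefficients and an example with common noise. Bounds of the same type are obtained in \cite{HS} for linear-quadratic games with multiplicative noise, in \cite{GWZ} for decoupled diffusions and their mean field limits, and in \cite{RJPKT} for static network games.

These results do not say how much of the bound is really caused by the controlled diffusion. This is our question: \emph{how far from a potential game does control of the diffusion take a game, and can a BSDE give $\alpha^*$ itself?}

\paragraph{Our results.}
We consider scalar linear dynamics with private and common noise, and a bilinear interaction with weights $w_{ij}$. The controls lie in the ball of radius $R$ of $\HH$ and, as in \cite{GLZ2}, may depend on all the noises. The coefficients are shared by the players and adapted to the common noise. Let $\lambda^*$ be the solvability threshold of the Riccati BSDE (\ref{ric}) below. In that equation the drift and the common noise are weighted by the $\ell^1$ norm of the weights, and the private noise by their $\ell^2$ norm.

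Theorem \ref{T1} proves $\alpha^*\le R^2\lambda^*$ on symmetric networks. It proves
\[
\alpha^*=R^2\lambda^*
\]
for two equal populations interacting through their means, and on regular networks when only the private volatility is controlled. To our knowledge, the literature contains no exact value of $\alpha^*$ for a non-potential open-loop game with controlled diffusion. For instance, let $\dd X_i=u_i\,\dd W^i$ and $V_i=N^{-1}\sum_{j\neq i}\E\int_0^Tu_iX_j\,\dd t$. Then
\[
\alpha^*=R^2\sqrt{2T(N-1)}/N,
\]
whereas the line-integral potential has an error of at least $R^2\sqrt T(N-1)/N$.

Theorem \ref{T2} gives two-sided bounds on all symmetric networks with nonnegative weights. Theorem \ref{T3} treats the large-population game of \cite[Example 4.2]{GLZ2}, with identical players and no own-state term in the volatility. Without drift control we find the exact coefficient of $N^{-1/2}$ in $\alpha^*$. With drift control we find the leading term only up to a factor between $0.724$ and $0.784$.

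\paragraph{Our approach.}
We start from the classical description of $\alpha^*$ by closed cycles of unilateral deviations. We encode the order of the moves in a skew-symmetric crossing matrix. The sum along a cycle then becomes the payoff of a linear-quadratic control problem, whose dimension is the length of the cycle. One scalar BSDE dominates all of these problems, and in the two exact cases a cycle of $2N$ moves is asymptotically extremal.

Describing a norm by the solvability of a Riccati equation is the idea of the stochastic bounded real lemma \cite{HP}. Our lower bound adapts the principle that uniform convexity implies such solvability \cite{SXY}.

\paragraph{Organization.}
Section \ref{S2} describes the games. Section \ref{S3} introduces the crossing matrix and the BSDE. Section \ref{S4} states the results, and Section \ref{S5} proves them. The technical lemmas are proved in Section \ref{S6}.

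\section{Mathematical Set-up and Preliminaries}\label{S2}

\paragraph{Notation.}
Fix $T,R>0$ and $I_N=\{1,\dots,N\}$, $N\ge2$. The space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfies the usual conditions and carries a standard $\mathbb F$-Brownian motion $(W^0,\dots,W^N)$. We assume that $\mathcal F_0$ contains an event of probability $1/2$. The augmented filtration of the common noise $W^0$ is $\mathbb F^0$. The space $\HH$ consists of the real $\mathbb F$-progressive processes with $\|u\|^2=\E\int_0^Tu_t^2\,\dd t<\infty$, and $\langle\cdot,\cdot\rangle$ is its inner product. We often omit the time variable.

\paragraph{The game and the assumptions.}
Each player chooses $u_i\in\mathcal A=\{u\in\HH:\|u\|\le R\}$. The states and the costs are
\begin{align}
\dd X_i&=(Bu_i+b_i)\,\dd t+(Du_i+\sigma_i)\,\dd W^i+(D^0u_i+\sigma_i^0)\,\dd W^0,\qquad X_{0,i}=\xi_i,\label{sde}\\
V_i(\mathbf u)&=L_i(u_i)+\E\int_0^Ta\,u_i\sum_{j}w_{ij}X_j\,\dd t.\label{cost}
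\end{align}
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{[Dynamics]} The processes $B,D,D^0$ are bounded and $\mathbb F^0$-progressive. Moreover $b_i,\sigma_i,\sigma_i^0\in\HH$ and $\xi_i\in L^2(\mathcal F_0)$.
\item[\textbf{(A2)}] \textbf{[Costs]} The process $a$ is bounded and $\mathbb F^0$-progressive. The $w_{ij}$ are real constants with $w_{ii}=0$, and the maps $L_i:\mathcal A\to\mathbb R$ are arbitrary.
\end{enumerate}
Thus $L_i$ may be any running and terminal cost of the player's own state and control. The two norms of the network are
\[
\omega_1=\max_j\sum_i|w_{ij}|,\qquad \omega_2=\max_j\Big(\sum_iw_{ij}^2\Big)^{1/2}.
\]

\paragraph{The least $\alpha$.}
The following notions apply to any game.

\begin{definition}
A real function $\Phi$ of the profile is an $\alpha$-potential function if
\[
|V_i(\mathbf u')-V_i(\mathbf u)-\Phi(\mathbf u')+\Phi(\mathbf u)|\le\alpha
\]
whenever $\mathbf u$ and $\mathbf u'$ agree outside coordinate $i$. The infimum of the $\alpha$ for which such a function exists is $\alpha^*$.
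\end{definition}

A \emph{cycle} of length $M$ is a sequence of profiles $\mathbf u^0,\dots,\mathbf u^M=\mathbf u^0$ in which, at step $k$, one player $j(k)$ switches to a strategy $x_k$. Its \emph{sum} is
\[
\mathcal C=\sum_{k=1}^M\big[V_{j(k)}(\mathbf u^k)-V_{j(k)}(\mathbf u^{k-1})\big].
\]
The next lemma is the standard duality between potentials and cycle means (cf.\ \cite{Karp}). For $\alpha^*=0$ it is the cycle criterion of \cite{MS}.

\begin{lemma}\label{cyc}
We have $\alpha^*=\sup\mathcal C/M$, the supremum being over all cycles. If it is finite, an $\alpha^*$-potential function exists.
\end{lemma}

In particular, $\alpha^*$ is a seminorm in $(V_i)_i$. It is unchanged by adding to $V_i$ a function of $u_i$ alone, a function independent of $u_i$, a cost common to all players, or pair terms shared by the two players concerned.

\begin{remark}
On a symmetric network, (\ref{cost}) covers the general pair cost $Q_1X_iX_j+Q_2u_iu_j+a_1u_iX_j+a_2X_iu_j$ with a terminal term $GX_iX_j$. One takes $a=a_1-a_2$, since the rest is shared by $i$ and $j$. A drift $AX_i$, with $A$ bounded and $\mathbb F^0$-progressive, is removed by multiplying $X_i$ by $\exp(-\int_0^tA\,\dd s)$.
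\end{remark}

\paragraph{Basics of BSDE.}
We use two facts about scalar BSDEs driven by $W^0$ with zero terminal value.

First, suppose that the generator is uniformly Lipschitz in $(p,q)$ and bounded at $(0,0)$. Then there is a unique square-integrable solution $(p,q)$, and $p$ is bounded \cite{PP,EPQ}.

Second, suppose that continuous generators $f_K$ converge to $f$ locally uniformly and satisfy $|f_K|\le C(1+q^2)$. Suppose also that they have solutions $(p^K,q^K)$ with $p^K$ uniformly bounded and monotone in $K$. Then $q^K$ converges in $\HH$, and the limit of $(p^K,q^K)$ solves the BSDE with generator $f$ \cite[Proposition 2.4]{Kob}.

\section{Representation of Cycle Sums and the Riccati BSDE}\label{S3}

\subsection{The crossing matrix}

For $x,y\in\HH$, put
\[
X^j_t[y]=\int_0^ty\,(B\,\dd s+D\,\dd W^j+D^0\dd W^0),\qquad \Gamma_j(x,y)=\E\int_0^Ta\,x\,X^j[y]\,\dd t .
\]
The process $X_j-X^j[u_j]$ does not depend on the controls. After changing $L_i$, we therefore have $V_i=L_i(u_i)+\sum_jw_{ij}\Gamma_j(u_i,u_j)$.

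Place the steps of a cycle on the circle $\mathbb R/M\mathbb Z$. Let $k^+\in(k,k+M]$ be the next step of player $j(k)$, so that she holds $x_k$ on the open arc $\mathcal I_k=(k,k^+)$. Set $\varepsilon_{kl}=0$ if $j(k)=j(l)$, and
\[
\varepsilon_{kl}=1_{\{k\in\mathcal I_l\}}-1_{\{k^+\in\mathcal I_l\}}\quad\text{otherwise}.
\]
Define $\mathsf E_{kl}=\frac12w_{j(k)j(l)}\,\varepsilon_{kl}$. Let $\Pi_j$ be the projection of $\mathbb R^M$ onto the coordinates $k$ with $j(k)=j$.

\begin{proposition}\label{cross}
The matrix $\varepsilon$ is skew-symmetric. Each of its rows and columns has at most two nonzero entries among the steps of any one player. For any costs of the form $V_i=L_i(u_i)+\sum_jw_{ij}\Gamma_j(u_i,u_j)$,
\begin{equation}\label{sum}
\mathcal C=2\sum_{k,l}\mathsf E_{kl}\,\Gamma_{j(l)}(x_k,x_l).
\end{equation}
Moreover $\sum_j|\mathsf E\Pi_jz|^2\le\omega_2^2|z|^2$ for $z\in\mathbb R^M$. If $w$ is symmetric, then $\mathsf E$ is skew-symmetric and its operator norm is at most $\omega_1$.
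\end{proposition}

\subsection{The Riccati BSDE}

Put $\gamma=\omega_2^2D^2+\omega_1^2(D^0)^2$. For $\lambda>0$, consider
\begin{equation}\label{ric}
-\dd p=\frac{a^2+\omega_1^2(Bp+D^0q)^2}{\lambda-\gamma p}\,\dd t-q\,\dd W^0,\qquad p_T=0 .
\end{equation}

\begin{definition}
Equation (\ref{ric}) is \emph{solvable at $\lambda$} if it has an $\mathbb F^0$-adapted solution with $p$ bounded, $q\in\HH$, and $\lambda-\gamma p\ge\delta$ almost everywhere for some constant $\delta>0$. The infimum of these $\lambda$ is $\lambda^*(\omega_1,\omega_2)$.
\end{definition}

Such a solution has $p\ge0$, because the generator is nonnegative. Dividing $(p,q)$ by $c>0$ shows that $\lambda^*(c\omega_1,c\omega_2)=c\lambda^*(\omega_1,\omega_2)$. We write
\[
\rho=\lambda^*(1,0),\qquad \mu=\lambda^*(0,1).
\]
The number $\rho$ depends only on $(a,B,D^0)$, and $\mu$ only on $(a,D)$.

\section{Computation of the Least $\alpha$}\label{S4}

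\begin{theorem}\label{T1}
Assume \emph{(A1)--(A2)}. If $w$ is symmetric, or if $B=D^0=0$, then
\[
\alpha^*\le R^2\lambda^*(\omega_1,\omega_2).
\]
Equality holds in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Private volatility control on a regular network:} $B=D^0=0$, and $\sum_jw_{ij}^2=\sum_jw_{ji}^2=\omega_2^2>0$ for all $i$. Then $\alpha^*=R^2\mu\,\omega_2$.
\item[(b)] \emph{Two populations:} $N=2n$, $w_{ij}=1/n$ if exactly one of $i,j$ is at most $n$, and $w_{ij}=0$ otherwise. Then $\alpha^*=R^2\lambda^*(1,n^{-1/2})$.
\end{enumerate}
\end{theorem}

In case (a) the network may be sparse, directed and signed. In case (b) all of $a,B,D,D^0$ may be present and random.

\begin{corollary}\label{C1}
In case (a) or (b), let $a\neq0$ and $(B,D,D^0)\neq0$ be constants. Then $\alpha^*/R^2$ is the unique positive root $\lambda$ of
\[
\int_0^{\lambda/\gamma}\frac{\lambda-\gamma p}{a^2+\omega_1^2B^2p^2}\,\dd p=T,
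\]
with upper limit $\infty$ if $\gamma=0$. In particular, $\alpha^*=R^2|a|\sqrt{2T\gamma}$ if $B=0$.
\end{corollary}

For two populations without drift control, this gives
\[
\alpha^*=R^2|a|\sqrt{2T\big((D^0)^2+D^2/n\big)}.
\]
The contribution of the private noise vanishes as $n\to\infty$, and that of the common noise does not.

\begin{example}[The line-integral potential]
Let $w_{ij}=1/N$ for $i\ne j$. Let $a,D\neq0$ be constants, and let all other data in (\ref{sde})--(\ref{cost}) vanish. Then $\alpha^*=R^2|aD|\sqrt{2T(N-1)}/N$. The potential function of \cite{GLZ1,GLZ2}, based at $0$, is
\[
\Phi(\mathbf u)=\int_0^1\sum_i\frac{\delta V_i}{\delta u_i}(r\mathbf u;u_i)\,\dd r=\frac1{2N}\sum_{i\neq j}\Gamma_j(u_i,u_j).
\]
Take a deterministic $e$ with $\|e\|=1$. Let every $j\ne1$ play $R\,aX^1[e]/\|aX^1[e]\|$, and let player $1$ switch from $-Re$ to $Re$. Her cost does not change, because the other states are centered. But $\Phi$ changes by
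\[
R^2|aD|\,\frac{N-1}N\Big(\int_0^T(T-s)e_s^2\,\dd s\Big)^{1/2}.
\]
Concentrating $e$ near $0$ shows that the error of $\Phi$ is at least $\sqrt{(N-1)/2}\;\alpha^*$. Hence no estimate of the error of this $\Phi$ can give the true rate.
\end{example}

We next turn to general networks. Put
\[
\kappa_0=\max_{\theta>0}\frac{1-\cos\theta}{\theta}=0.7246\ldots,\qquad
\kappa_1=\frac3{1+2\sqrt2}=0.7836\ldots,\qquad
d=\max_{\emptyset\ne S\subset I_N}\frac1{|S|}\sum_{i,j\in S}w_{ij}.
\]
The number $2/(\pi\kappa_0)$ is the Goemans--Williamson constant \cite{GW}. We need two technical lemmas.

\begin{lemma}\label{spec}
For every cycle with $N$ players, the operator norm of $\varepsilon$ is at most $2\kappa_1N$.
\end{lemma}

\begin{lemma}\label{hil}
Let $\Gamma$ be a bounded bilinear form on a real Hilbert space, and let
\[
\varrho(\Gamma)=\sup\{\Gamma(e,f)-\Gamma(f,e):\|e\|,\|f\|\le1\}.
\]
Let $w$ be symmetric and nonnegative with zero diagonal. The game $V_i=\sum_jw_{ij}\Gamma(u_i,u_j)$ on the ball of radius $R$ satisfies
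\[
\kappa_0\,d\,\varrho(\Gamma)\le\alpha^*/R^2\le d\,\varrho(\Gamma).
\]
The upper bound is an equality on bipartite networks. If $w_{ij}=1/N$ for $i\ne j$, then also $\alpha^*/R^2\le\kappa_1\varrho(\Gamma)$.
\end{lemma}

\begin{theorem}\label{T2}
Assume \emph{(A1)--(A2)}, and let $w$ be symmetric and nonnegative. Then
\[
\kappa_0\,\rho\,d\le\alpha^*/R^2\le\rho\,d+\mu\,\omega_2 .
\]
On a bipartite network, $\kappa_0$ can be replaced by $1$; in particular $\alpha^*=R^2\rho\,d$ there when $D=0$. If $w_{ij}=1/N$ for $i\ne j$, then also $\alpha^*/R^2\le\kappa_1\rho+\mu N^{-1/2}$.
\end{theorem}

Finally, we consider a game in which the states themselves are coupled.

\begin{example}[Volatility depending on the average state]\label{LP}
A bar over an indexed family denotes its average over the players. Take the game of \cite[Example 4.2]{GLZ2} with identical players and no own-state term in the volatility:
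\begin{align*}
\dd X_i&=(AX_i+\bar A\bar X+Bu_i+b)\,\dd t+(\bar C\bar X+Du_i+\sigma)\,\dd W^i,\qquad X_{0,i}=\xi_i\in L^2(\mathcal F_0),\\
V_i&=\frac12\E\Big[\int_0^T\big(\hat Q(X_i-\bar X)^2+\hat Ru_i^2\big)\dd t+G(X_{T,i}-\bar X_T)^2\Big],\qquad u_i\in\mathcal A.
\end{align*}
The coefficients $A,\bar A,B,b,\bar C,D,\sigma,\hat Q,\hat R,G$ are bounded, deterministic and independent of $N$, with $\hat Q,G\ge0$. Let $P$ solve $-P'=2AP+\hat Q$, $P_T=G$. Define
\begin{gather*}
\eta_t=e^{\int_0^t(A+\bar A)\dd s},\qquad(\Lambda v)_t=\eta_t\int_0^t\eta_s^{-1}B_sv_s\,\dd s,\\
h_1=PD\bar C,\qquad h_2(t)=|\bar C_t|\Big(\int_t^T(P_rB_r)^2e^{2\int_t^rA\,\dd s}\,\dd r\Big)^{1/2},\qquad h=(h_1^2+h_2^2)^{1/2}.
\end{gather*}
Let $\|h\Lambda\|$ be the norm of $v\mapsto h\Lambda v$ on $L^2(0,T)$. Let $\bar\mu$ be the threshold $\mu$ computed with $(h_1\eta,D/\eta)$ in place of $(a,D)$.
\end{example}

\begin{theorem}\label{T3}
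In Example \ref{LP}, the following hold with error constants depending only on $R$, $T$ and the bounds on the coefficients.
\begin{enumerate}
\item[(i)] If $B=0$, then $\alpha^*=R^2\bar\mu N^{-1/2}+O(N^{-1})$.
\item[(ii)] For any $B$, $\ \kappa_0R^2\|h\Lambda\|-O(N^{-1/2})\le\alpha^*\le\kappa_1R^2\|h\Lambda\|+O(N^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{remark}
It is asserted in \cite[Example 4.2]{GLZ2} that identical cost weights give $\alpha=0$. Theorem \ref{T3} shows that this needs a further restriction. Take constant coefficients with $G>0$ and $\bar C\ne0$. If $B\ne0$, then $\|h\Lambda\|>0$ and $\alpha^*$ does not even tend to zero. If $B=A=\bar A=\hat Q=0$, then
\[
\alpha^*=R^2G|\bar C|D^2\sqrt{2T/N}+O(N^{-1}).
\]
\end{remark}

\section{Proof of Main Results}\label{S5}

\paragraph{Proof of Proposition \ref{cross}.}
Arcs of different players have no endpoint in common. If their endpoints do not alternate around the circle, then $\varepsilon_{kl}=\varepsilon_{lk}=0$. If they occur in the cyclic order $l,k,l^+,k^+$, then $\varepsilon_{kl}=1=-\varepsilon_{lk}$. Hence $\varepsilon$ is skew-symmetric. The arcs of one player are disjoint, so at most one contains $k$ and at most one contains $k^+$. This proves the claim about rows, and hence about columns.

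In the subtracted terms of $\mathcal C$, change the index from $k$ to $k^+$:
\[
\mathcal C=\sum_k\big[V_{j(k)}(\mathbf u^k)-V_{j(k)}(\mathbf u^{k^+-1})\big].
\]
Player $j(k)$ holds $x_k$ in both profiles, so $L_{j(k)}$ cancels. So do the terms of players who never move. Any other player holds, in the two profiles, the strategies of her arcs containing $k$ and $k^+$. This gives (\ref{sum}).

By the Cauchy--Schwarz inequality and the property of rows and columns,
\[
|\mathsf E\Pi_jz|^2\le\frac12\sum_kw_{j(k)j}^2\sum_{l:\,j(l)=j}\varepsilon_{kl}^2z_l^2\le\sum_iw_{ij}^2\,|\Pi_jz|^2\le\omega_2^2|\Pi_jz|^2 .
\]
If $w$ is symmetric, then $\mathsf E$ is skew-symmetric, and its absolute row and column sums are at most $\omega_1$. The Schur test bounds its norm. \hfill$\Box$

\paragraph{Proof of Theorem \ref{T1}.}
For a pair $(p,q)$, write $\beta=\omega_1(Bp+D^0q)$ and $\nu=\lambda-\gamma p$.

\medskip\noindent\emph{Step 1: the upper bound.}
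Let (\ref{ric}) be solvable at $\lambda$, and take any cycle. Put $x=(x_k)_k$, $X=(X^{j(k)}[x_k])_k$ and $Y=\mathsf EX$. By (\ref{sum}), $\mathcal C=2\E\int_0^Ta\,x\cdot Y\,\dd t$. Also
\[
\dd Y=\mathsf Ex\,(B\,\dd t+D^0\dd W^0)+D\sum_j\mathsf E\Pi_jx\,\dd W^j,\qquad Y_0=0.
\]
By It\^o's formula, the drift of $p|Y|^2$ is
\[
\Theta=-\frac{a^2+\beta^2}{\nu}|Y|^2+2(Bp+D^0q)\,x\cdot\mathsf E^\top Y+p\Big((D^0)^2|\mathsf Ex|^2+D^2\sum_j|\mathsf E\Pi_jx|^2\Big).
\]
The last term is at most $\gamma p|x|^2$, by Proposition \ref{cross} and $p\ge0$.

Put $H=aY+(Bp+D^0q)\mathsf E^\top Y$. If $w$ is symmetric, then $Y\cdot\mathsf E^\top Y=0$, so $|H|^2\le(a^2+\beta^2)|Y|^2$. If $B=D^0=0$, this inequality is trivial. Hence
\[
\Theta+2a\,x\cdot Y-\lambda|x|^2\le-\frac{|H|^2}{\nu}+2x\cdot H-\nu|x|^2\le0 .
\]
Integrate up to localizing stopping times, take expectations, and discard $p|Y|^2\ge0$. Dominated convergence gives $\mathcal C\le\lambda\sum_k\|x_k\|^2\le\lambda R^2M$. By Lemma \ref{cyc}, $\alpha^*\le R^2\lambda^*$.

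\medskip\noindent\emph{Step 2: an alternating cycle.}
From now on assume (a) or (b). The interaction terms are bounded on $\mathcal A^N$, so $\lambda_0=\alpha^*/R^2$ is finite. Fix $\lambda>\lambda_0$ and put $\delta=\lambda-\lambda_0$. It suffices to show that (\ref{ric}) is solvable at $\lambda$.

Call $x\in(\HH)^N$ \emph{balanced} if all $\|x_i\|$ are equal. Put $X=(X^i[x_i])_i$ and $\mathsf S_{ij}=\operatorname{sgn}(i-j)w_{ij}$. Suppose first that the common norm is $R$. Starting from $-x$, let the players $1,\dots,N$ switch in turn to $x_i$, and then in turn back to $-x_i$. The terms $L_i$ cancel, and each of the two rounds contributes $2\sum_{i,j}\mathsf S_{ij}\Gamma_j(x_i,x_j)$. The total is at most $2N\alpha^*$. By homogeneity,
\begin{equation}\label{bal}
\E\int_0^T\big(2a\,x\cdot\mathsf SX-\lambda|x|^2\big)\dd t\le-\delta\,\E\int_0^T|x|^2\dd t\quad\text{for every balanced }x.
\end{equation}

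Every column of $\mathsf S$ has norm $\omega_2$. In case (b), let $\mathbb V$ be the plane of vectors that are constant on each population, written $(v^1,v^2)$. Then $\omega_1=1$, the range of $\mathsf S$ is $\mathbb V$, and $\mathsf S(v^1,v^2)=(-v^2,v^1)$.

\medskip\noindent\emph{Step 3: a truncated equation and its feedback.}
For an integer $K\ge1$, define
\[
f_K(t,p,q)=\max_{g\in\mathbb R^2,\ |g|\le K}\big\{2g_1\beta+2g_2a-(\nu\vee\delta)|g|^2\big\}.
\]
This generator is nonnegative, uniformly Lipschitz, and bounded at $(0,0)$. Let $(p,q)=(p^K,q^K)$ be its solution with $p_T=0$, so that $p$ is bounded and nonnegative. Along this solution the maximizer is the bounded $\mathbb F^0$-progressive process
\[
g=\frac{(\beta,a)}{\max\{\nu,\ \delta,\ |(\beta,a)|/K\}}.
\]
In case (a), $\beta=g_1=0$.

In case (a), let $\zeta=(1,\dots,1)$. In case (b), let $\zeta\in\mathbb V$ be $\mathcal F_0$-measurable and equal to $(\sqrt2,0)$ or $(0,\sqrt2)$, each with probability $1/2$. In both cases $|\zeta|^2=N$.

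Fix $\tau\in[0,T)$, a bounded $\mathcal F^0_\tau$-measurable variable $c$, and a bounded $\mathbb F^0$-progressive process $v$. Set $x=0$ before $\tau$, and on $[\tau,T]$ put
\begin{equation}\label{fb}
Y=\mathsf SX+c\zeta,\qquad x=x^\circ+v\zeta,\qquad x^\circ=g_1\mathsf S^\top Y+g_2Y .
\end{equation}
This is a linear SDE for $X$ with bounded coefficients, so $\sup_t|Y_t|$ has all moments. We claim that $x$ is balanced.

In case (a), put $Z=\mathsf SX$, so that $x_i=g_2Z_i+g_2c+v$. Conditionally on $W^0$, each $Z_i$ is centered, and its variance $z_i$ solves
\[
z_i(t)=\int_\tau^tD^2\sum_jw_{ij}^2\big(g_2^2z_j+(g_2c+v)^2\big)\dd s .
\]
The sums $\sum_jw_{ij}^2$ are equal. Hence the unique solution of this system is independent of $i$, and so is $\|x_i\|$.

In case (b), $x$ and $Y$ lie in $\mathbb V$. The system for the two population averages of $X$ is driven by $W^0$ and by the two averages of the private noises. The rotation $\mathsf S$ commutes with the feedback and maps the first value of $\zeta$ to the second. It therefore maps the solution for the first value to the solution for the second, with the two averaged noises exchanged. These noises are exchangeable given $W^0$, and $\zeta$ is independent of all noises. Averaging over $\zeta$ gives $\|x^1\|=\|x^2\|$.

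\medskip\noindent\emph{Step 4: bounds uniform in $K$.}
By the properties of $\mathsf S$ in Step 2, the drift of $p|Y|^2$ under (\ref{fb}) is exactly
\[
-f_K|Y|^2+2\beta\,x\cdot\mathsf S^\top Y+\gamma p|x|^2 .
\]
Put $H=\beta\mathsf S^\top Y+aY$. Then $|x^\circ|^2=|g|^2|Y|^2$ and $x^\circ\cdot H=(g_1\beta+g_2a)|Y|^2$. Since $\nu\le\nu\vee\delta$, it follows that $2x^\circ\cdot H-\nu|x^\circ|^2\ge f_K|Y|^2$. The stochastic integrals in $p|Y|^2$ are martingales, by the moment bounds and the Burkholder--Davis--Gundy inequality. As $p_T=0$, we obtain
\begin{equation}\label{en}
\E\int_\tau^T\big(2a\,x\cdot Y-\lambda|x|^2\big)\dd t\ \ge\ N\,\E[p_\tau c^2]+\E\int_\tau^T\big(2v\,\zeta\cdot(H-\nu x^\circ)-N\nu v^2\big)\dd t .
\end{equation}

Let $F\in\mathcal F^0_\tau$. First take $c=1_F$ and $v=0$. By (\ref{bal}) and (\ref{en}),
\[
N\,\E[p_\tau1_F]\le\E\int_\tau^T\big(2a1_F\,x\cdot\zeta-\delta|x|^2\big)\dd t\le\frac{NT\|a\|_\infty^2}{\delta}\,\mathbb P(F).
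\]
Hence $0\le p\le C_0:=T\|a\|_\infty^2/\delta$.

Next take $c=0$ and $v=1_F1_{[\tau,\tau+s]}$, and let $s\downarrow0$ with $K$ fixed. On $[\tau,\tau+s]$ we have $\E|Y_t|^2=O(s)$. By (\ref{bal}), the left side of (\ref{en}) is at most
\[
-\delta\,\E\int_\tau^{\tau+s}|x|^2\dd t=-\delta Ns\,\mathbb P(F)+o(s).
\]
The term of (\ref{en}) containing $H-\nu x^\circ$ is bounded in absolute value by a constant times
\[
\Big(\E\int_\tau^{\tau+s}(1+q^2)\dd t\Big)^{1/2}\Big(\E\int_\tau^{\tau+s}|Y|^2\dd t\Big)^{1/2}=o(s).
\]
Consequently $\liminf_{s\downarrow0}s^{-1}\E[1_F\int_\tau^{\tau+s}(\nu-\delta)\dd t]\ge0$. Almost every $\tau$ is a Lebesgue point of $t\mapsto\nu_t\in L^1(\mathcal F^0_T)$. At such a point choose $F=\{\nu_\tau<\delta\}$, which forces $\mathbb P(F)=0$. Hence $\lambda-\gamma p^K\ge\delta$ almost everywhere.

\medskip\noindent\emph{Step 5: removing the truncation.}
The generators $f_K$ increase with $K$. So do the $p^K$, by the comparison theorem for Lipschitz BSDEs \cite{EPQ}. Replace the argument $p$ of $f_K$ by its projection onto $[0,C_0]$; by Step 4, $(p^K,q^K)$ remains a solution. The resulting generators lie between $0$ and $(a^2+\beta^2)/\delta\le C(1+q^2)$. They converge locally uniformly to $(a^2+\beta^2)/(\nu\vee\delta)$.

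By the stability result quoted in Section \ref{S2}, the limit $(p,q)$ solves the BSDE with this generator. It inherits $0\le p\le C_0$ and $\nu\ge\delta$, so it solves (\ref{ric}). Thus $\lambda^*\le\lambda_0$.

In case (a), equation (\ref{ric}) does not involve $\omega_1$, and $\lambda^*=\mu\omega_2$ by homogeneity. \hfill$\Box$

\paragraph{Proof of Corollary \ref{C1}.}
For deterministic coefficients, the $p^K$ and their limit are deterministic. Hence $\lambda^*$ is also the threshold of the ODE
\[
-p'=\frac{a^2+\omega_1^2B^2p^2}{\lambda-\gamma p},\qquad p_T=0.
\]
By separation of variables, this ODE is solvable at $\lambda$ exactly when the stated integral exceeds $T$. The integral increases continuously and strictly from $0$ to $\infty$ with $\lambda$. For $B=0$ it equals $\lambda^2/(2\gamma a^2)$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{T2}.}
Write $\Gamma_j=\Gamma^c+\Gamma_j^p$, where $\Gamma^c$ is obtained by setting $D=0$ and does not depend on $j$. Let $\mathbb G=(\mathcal F_0\vee\mathcal F^0_t)_t$.

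Consider the two-player game with $D=0$ and $w_{12}=w_{21}=1$. Its least $\alpha$ is $R^2\varrho(\Gamma^c)$ by Lemma \ref{hil}, and $R^2\rho$ by Theorem \ref{T1}(b). Thus $\varrho(\Gamma^c)=\rho$. When $D=0$ the private noises play no role in the proof of Theorem \ref{T1}. The same identity therefore holds for the restriction of $\Gamma^c$ to $\mathbb G$-progressive controls.

The game defined by the $\Gamma_j^p$ has least $\alpha$ at most $R^2\mu\omega_2$, by Theorem \ref{T1}; note that $\mu=0$ if $D=0$. The upper bounds follow from subadditivity and Lemma \ref{hil}.

For the lower bounds, use only $\mathbb G$-progressive controls. The forms $\Gamma_j^p$ vanish on them, because $W^j$ is independent of $\mathcal F_0\vee\mathcal F_T^0$. Lemma \ref{hil} applies again. \hfill$\Box$

\paragraph{Proof of Theorem \ref{T3}.}
Each $V_i$ is a polynomial of degree two in $\mathbf u$. The data $\xi_i,b,\sigma$ affect only its affine part, which contributes nothing to a cycle sum. We set them to zero. Let $r_N=N^{-1}$ in case (i), and $r_N=N^{-1/2}$ in case (ii).

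\medskip\noindent\emph{Step 1: reduction to a bilinear game.}
Let $U_i$ and $Z_i$ start from zero and solve
\[
\dd U_i=(AU_i+Bu_i)\dd t+Du_i\,\dd W^i,\qquad \dd Z_i=AZ_i\,\dd t+\bar C\bar X\,\dd W^i .
\]
Then $X_i-\bar X=(U_i-\bar U)+(Z_i-\bar Z)$. With $[y,z]=\E[\int_0^T\hat Qyz\,\dd t+Gy_Tz_T]$, the state cost of player $i$ is
\[
\tfrac12[U_i-\bar U,U_i-\bar U]+\tfrac12[Z_i-\bar Z,Z_i-\bar Z]+[U_i,Z_i]-[U_i,\bar Z]-[\bar U,Z_i-\bar Z].
\]
In the first term, $u_i$ interacts with $u_j$ through $-(N-1)N^{-2}[U_i,U_j]$, which is shared by $i$ and $j$. The second term equals $\frac12(1-\frac1N)\E\int_0^TP\bar C^2\bar X^2\dd t$ for every $i$. Neither term affects $\alpha^*$.

Write $\|y\|_*^2=\sup_t\E y_t^2$. It\^o's isometry and Gronwall's inequality give, for all $\mathbf u\in(\HH)^N$,
\begin{gather*}
\|\bar X\|_*^2+\|\bar U\|_*^2\le C\Big(\|B\bar u\|^2+N^{-2}\sum_j\|u_j\|^2\Big),\\
\|U_i\|_*\le C\|u_i\|,\qquad \|Z_i\|_*+\sqrt N\|\bar Z\|_*\le C\|\bar X\|_* .
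\end{gather*}
On $\mathcal A^N$ we thus have $N^{-1/2}\|\bar X\|_*=O(r_N)$ and $[U_i,\bar Z]=O(r_N)$. By linearity, a unilateral deviation changes $\bar U$, $Z_i$ and $\bar Z$ by $O(1/N)$. It therefore changes $[\bar U,Z_i-\bar Z]$ by $O(1/N)$. Up to an error $O(r_N)$ in $\alpha^*$, we may replace $V_i$ by
\begin{equation}\label{red}
[U_i,Z_i]=\langle u_i,\ h_1\bar X+PBZ_i\rangle,
\end{equation}
where the identity is It\^o's formula for $PU_iZ_i$. Finally, variation of constants gives
\begin{equation}\label{mean}
\bar X=\Lambda\bar u+\frac\eta N\sum_j\int_0^\cdot\frac{D}{\eta}\,u_j\,\dd W^j+O(r_N)\quad\text{in }\|\cdot\|_* .
\end{equation}

If $B=0$, then (\ref{red})--(\ref{mean}) give the game of Theorem \ref{T1}(a) with coefficients $(h_1\eta,D/\eta)$ and $\omega_2=\sqrt{N-1}/N$. The term $j=i$ is absorbed in $L_i$. This proves (i).

\medskip\noindent\emph{Step 2: removing the private noises in (ii).}
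Now $\bar X=\Lambda\bar u+O(N^{-1/2})$. Also $PBZ_i=\mathcal M_i\bar X$, where
\[
(\mathcal M_iy)_t=P_tB_t\int_0^te^{\int_s^tA\,\dd r}\,\bar C_sy_s\,\dd W_s^i,\qquad \|\mathcal M_iy\|=\|h_2y\| .
\]
The polar decomposition is therefore $\mathcal M_iy=\mathcal J_i(h_2y)$. Here $\mathcal J_i$ is a partial isometry of $\HH$ whose initial space consists of the processes supported on $\{h_2>0\}$. The ranges of the $\mathcal J_i$ are orthogonal to each other and to all deterministic functions.

Put $y_i=\mathcal J_i^*u_i$ and $e_i=u_i-\mathcal J_iy_i$. Then $\|e_i\|^2+\|y_i\|^2=\|u_i\|^2$ and $\|\bar u-\bar e\|\le RN^{-1/2}$. So (\ref{red}) equals
\[
\langle h_1e_i+h_2y_i,\Lambda\bar e\rangle+\langle\mathcal J_iy_i,h_1\Lambda\bar e\rangle+O(N^{-1/2}).
\]
The middle terms have the $O(N^{-1/2})$-potential function $\sum_j\langle\mathcal J_jy_j,h_1\Lambda\bar e\rangle$. Indeed, a deviation of $i$ changes $\bar e$ by $O(1/N)$, while $\|\sum_{j\ne i}\mathcal J_jy_j\|\le R\sqrt N$.

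What remains is $N^{-1}\sum_j\Gamma(z_i,z_j)$, where $z_i=(e_i,y_i)$ and $\Gamma(z,z')=\langle h_1e+h_2y,\Lambda e'\rangle$. Each $z_i$ lies in the ball of radius $R$ of $\HH\times\HH$. Conversely, each point $(e,y)$ of the ball of $L^2(0,T)\times L^2(\{h_2>0\})$ is realized by $u_i=e+\mathcal J_iy$. By Lemma \ref{hil}, it suffices to show that $\varrho(\Gamma)=\|h\Lambda\|$ on both spaces.

\medskip\noindent\emph{Step 3: computing $\varrho(\Gamma)$.}
Write $z+\mathrm iz'=(e,y)$ with complex $e,y$, and put $\chi=\Lambda e$. Denoting complex conjugation by $\dagger$,
\[
\Gamma(z,z')-\Gamma(z',z)=\E\,\mathrm{Im}\int_0^T(h_1e+h_2y)^\dagger\chi\,\dd t .
\]
Write $e=(e^{\parallel}+\mathrm ie^{\perp})\chi/|\chi|$ with real $e^\parallel,e^\perp$, taking $\chi/|\chi|=1$ where $\chi=0$. Almost everywhere on $\{\chi=0\}$ we have $Be=0$. Hence $|\chi|'=(A+\bar A)|\chi|+Be^\parallel$ almost everywhere, that is, $|\chi|=\Lambda e^\parallel$. The expression above is thus at most
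\[
\|h\Lambda e^\parallel\|\,\big(\|e^\perp\|^2+\|y\|^2\big)^{1/2}\le\tfrac12\|h\Lambda\|\big(\|z\|^2+\|z'\|^2\big).
\]
This gives $\varrho(\Gamma)\le\|h\Lambda\|$.

For the reverse inequality, take a real unit vector $v\in L^2(0,T)$ with $r=\Lambda v$ and $c=\|hr\|>0$. Put
\[
\phi_t=-\frac1c\int_0^tBh_1\,\dd s,\qquad e=\Big(v-\frac{\mathrm ih_1r}c\Big)\exp(\mathrm i\phi),\qquad y=-\frac{\mathrm ih_2r}c\exp(\mathrm i\phi).
\]
Differentiation shows that $\Lambda e=r\exp(\mathrm i\phi)$. Hence $\Gamma(z,z')-\Gamma(z',z)=c$. Moreover $\|z\|^2+\|z'\|^2=2$, so $\|z\|\|z'\|\le1$ and $\varrho(\Gamma)\ge c$. Take the supremum over $v$. \hfill$\Box$

\paragraph{Concluding remarks.}
In the two cases of Theorem \ref{T1}, a scalar BSDE determines the least $\alpha$ exactly. Control of the private volatility enters through the $\ell^2$ norm of the weights, which the line-integral potential does not detect.

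We have not determined the constant for a single mean-field population with drift or common-noise control. Theorems \ref{T2} and \ref{T3} place it asymptotically in $[\kappa_0,\kappa_1]$, and we conjecture that it is $\kappa_0$. A volatility depending on the player's own state is not covered. Also, the optimal potential function of Lemma \ref{cyc} is an infimum over paths, and we do not give a tractable way to minimize it.

\section{Appendix: Proofs of Technical Lemmas}\label{S6}

\paragraph{Proof of Lemma \ref{cyc}.}
The increments of an $\alpha$-potential function cancel along a cycle, so $\mathcal C\le\alpha M$.

Conversely, suppose that $\alpha=\sup\mathcal C/M$ is finite. Give a step of player $i$ from $\mathbf u$ to $\mathbf u'$ the weight $V_i(\mathbf u')-V_i(\mathbf u)+\alpha$. Reversing a cycle changes the sign of $\mathcal C$, so every cycle has nonnegative total weight. Let $\Phi(\mathbf u)$ be the infimum of the weights of the paths from a fixed profile to $\mathbf u$. Closing these paths by one fixed return path shows that $\Phi(\mathbf u)$ is finite. Appending one step gives
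\[
\Phi(\mathbf u')-\Phi(\mathbf u)\le V_i(\mathbf u')-V_i(\mathbf u)+\alpha .
\]
Exchanging $\mathbf u$ and $\mathbf u'$ gives the other inequality. \hfill$\Box$

\paragraph{Proof of Lemma \ref{spec}.}
Write $\|\varepsilon\|=N\ell$ and assume $\ell>0$. The Schur test gives $\ell\le2$. Choose $z\in\mathbb C^M\setminus\{0\}$ with $\varepsilon z=-\mathrm iN\ell z$. For half-integers $t$, put $m(t)=N^{-1}\sum_{l:\,t\in\mathcal I_l}z_l$. The eigenvalue equation reads
\begin{equation}\label{eig}
\mathrm i\ell z_k=m(k^+-\tfrac12)-m(k+\tfrac12).
\end{equation}
In particular $m\not\equiv0$. Normalize $z$ so that $m(t_0)=1=\max|m|$ for some $t_0$. Then $|z_k|\le2/\ell$ for all $k$.

At most $N$ arcs contain $t_0$. List them in the order in which they end after $t_0$. If $\mathcal I_k$ is the $(s+1)$-th, then exactly $s$ distinct players move between $t_0$ and $k^+-\frac12$. Therefore
\[
|m(k^+-\tfrac12)-1|\le\frac{4s}{\ell N}.
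\]
The same holds for the values $m(k+\frac12)$, with the arcs listed by their starting points backwards from $t_0$.

A point of the unit disc within distance $c$ of $1$ has imaginary part at most $\psi(c)$ in absolute value. Here $\psi(c)=c\sqrt{1-c^2/4}$ for $c\le\sqrt2$, and $\psi(c)=1$ otherwise. The function $\psi$ is nondecreasing, and $\int_0^{\sqrt2}(1-\psi)\,\dd c=\frac43(\sqrt2-1)$. Sum (\ref{eig}) over the arcs containing $t_0$, divide by $N$, and take imaginary parts. Since $4/\ell>\sqrt2$,
\[
\ell\le\frac2N\sum_{s=0}^{N-1}\psi\Big(\frac{4s}{\ell N}\Big)\le2\int_0^1\psi\Big(\frac{4r}\ell\Big)\dd r=2-\frac{2\ell}3(\sqrt2-1).
\]
Hence $\ell\le6/(1+2\sqrt2)=2\kappa_1$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{hil}.}
Put $\Sigma(x,y)=\Gamma(x,y)-\Gamma(y,x)$ and $\varrho=\varrho(\Gamma)$. Since $\mathsf E$ is skew-symmetric, (\ref{sum}) becomes
\[
\mathcal C=\sum_{k,l}\mathsf E_{kl}\,\Sigma(x_k,x_l).
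\]
The norm of a tensor product is the product of the norms, so $\mathcal C\le\|\mathsf E\|\varrho R^2M$. For $w_{ij}=1/N$, Lemma \ref{spec} gives $\|\mathsf E\|\le\kappa_1$.

For general $w$, let player $i$ move $n_i$ times. At most $2\min(n_i,n_j)$ entries $\varepsilon_{kl}$ with $j(k)=i$ and $j(l)=j$ are nonzero. As in the densest subgraph problem \cite{Cha}, decompose over the level sets $S_s=\{i:n_i\ge s\}$:
\[
\mathcal C\le\varrho R^2\sum_{i,j}w_{ij}\min(n_i,n_j)=\varrho R^2\sum_{s\ge1}\sum_{i,j\in S_s}w_{ij}\le\varrho R^2\,d\,M .
\]

For the lower bound, assume $\varrho>0$ and choose orthonormal $e,f$ with $c=\Sigma(f,e)$ close to $\varrho$. Let $S$ attain the maximum defining $d$, and keep the other players at $0$. Fix a positive $\theta\in2\pi\mathbb Q$ and distinct $\tau_i\in[0,1)$. At each time $t\in\tau_i+\mathbb Z$, player $i\in S$ switches to
\[
x(t)=R\big(\cos(\theta t)\,e+\sin(\theta t)\,f\big).
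\]
This is periodic, and an integer period of length at least $2$ defines a cycle. We have $\Sigma(x(t),x(t'))=cR^2\sin(\theta(t-t'))$.

Let $s_{ij}$ be the fractional part of $\tau_i-\tau_j$. The arc of $i$ starting at $t$ crosses the arcs of $j$ starting at $t-s_{ij}$ and $t+1-s_{ij}$, with signs $+1$ and $-1$. Hence
\[
\frac{\mathcal C}M=\frac{cR^2}{|S|}\sum_{i,j\in S}w_{ij}\,\frac{\sin(\theta s_{ij})+\sin(\theta(1-s_{ij}))}2 .
\]
For independent uniform $\tau_i$, the mean of this expression is $cR^2d\,(1-\cos\theta)/\theta$. Taking the supremum over $\theta$ and $c$ gives $\alpha^*\ge\kappa_0d\varrho R^2$.

On a bipartite network, take $\theta=\pi$, and let $\tau_i$ tend to $0$ on one side and to $1/2$ on the other. The expression then tends to $cR^2d$, which gives $\alpha^*\ge d\varrho R^2$. \hfill$\Box$

\end{document}
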